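# AugTilt: How to Match the Best Augmentation Policy without Learning It

Claude

*Autonomous unpublished manuscript*

## Abstract

Data augmentation lowers the variance of stochastic gradients but biases them. The best trade-off generally weights the augmented copies differently for each example and at each stage of training, and such a policy cannot be estimated without structural assumptions. We show that its performance can nevertheless be matched. Our algorithm, AugTilt, reuses $n$ held-out examples to tilt the weights of $A$ augmented copies of every training example. Its mean-squared gradient error is at most $1+\varepsilon$ times that of the best schedule of $S$ arbitrary example-dependent policies, plus $\widetilde O(G^2\sqrt S/(\varepsilon n))$, where $G$ bounds the gradients. This price is logarithmic in $A$ and independent of the dimension and of the data bias. We prove that its order $\sqrt S/n$ is optimal. For smooth non-convex risks, SGD with AugTilt attains the guarantee of the best unbiased policy with asymptotically the same constant, even if that policy depends on the current model. Under the Polyak–Łojasiewicz condition, matching the best fixed policy costs $\widetilde O(G^2/(\mu n))$ in excess risk, which is optimal and free of the condition number.

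## 1 Introduction

Data augmentation turns one training example into many. Averaging their gradients reduces noise, but the copies do not follow the original distribution, so the average is biased. Xu et al. (2020) studied this conflict for $L$-smooth risks satisfying the Polyak–Łojasiewicz (PL) condition with constant $\mu$. In their analysis, SGD on $n$ original examples reaches excess risk $\widetilde O(\kappa G^2/(\mu n))$, where $\kappa=L/\mu$, while SGD on augmented data stalls at a level set by the data bias. Their methods AugDrop, MixLoss and WeMix vary the share of augmented data over time or modify the loss. They also observe that methods for learning augmentation policies lack theoretical guarantees.

How much to trust an augmented copy depends on the example: a rotation is harmless for one digit and changes the meaning of another. It also depends on the stage of training. The natural benchmark is therefore an oracle that knows the data distribution and picks the best weights for every example at every step. This raises two questions.

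- **Can a learner with finitely many examples do as well as this oracle?**
- **What is the statistical price of not knowing its policy?**

Two obstacles suggest a negative answer. The oracle's policy is an arbitrary function of the example, so uniform convergence over policies fails. Moreover, the bias is a high-dimensional vector that changes with the model. Estimating it from fresh data at each step can reintroduce all the noise that augmentation removed.

We avoid both obstacles by never estimating the policy or the bias vector. We only test random one-dimensional projections of the gradient on a holdout set. When our weights do worse than the oracle's on a projection, a multiplicative update moves them toward the oracle's in average KL divergence. That divergence starts at no more than $\log A$, however complicated the oracle is. Our contributions are the following.

- We prove an oracle inequality, with leading constant $1+\varepsilon$, against all schedules of example-dependent policies (Theorem 1). It covers bias and variance together, holds for every optimizer, and allows the augmented data to be generated from the original examples themselves.
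- We derive rates for smooth and PL risks (Theorem 2). In particular, the variance reduction of group augmentation is available without any invariance of the data (Corollary 1).
- We prove that the price in Theorem 1 is optimal in $n$ and $S$ up to logarithms (Theorem 3).

## 2 Related Work

AutoAugment (Cubuk et al., 2019) searches for one policy shared by all examples, and Ho et al. (2019) search for schedules. Zheng et al. (2022) choose policies by matching augmented gradients to original ones, an idea related to the example reweighting of Ren et al. (2018). MetaAugment (Zhou et al., 2021) trains a network of example-dependent weights and proves convergence of that training, which does not compare the result with the best policy. Tang et al. (2026) use a bandit to choose which class to augment.

Chen et al. (2020) identify group augmentation with Rao–Blackwellization when the data are invariant, and incur a bias term otherwise. Using online learning to reduce gradient variance goes back at least to Namkoong et al. (2017) and Borsos et al. (2018). The closest guarantee we know is that of Sfyraki and Wang (2026). They compete with the best fixed scalar or coordinate-wise weight in an unbiased estimator built from machine-labeled data. Our comparator may be biased, may be any function of the example, and may change with the model.

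Our tools have several sources. Correcting a predictor through failed tests, without learning it, underlies private multiplicative weights (Hardt and Rothblum, 2010) and multicalibration (Hébert-Johnson et al., 2018). Our update is exponentiated gradient (Kivinen and Warmuth, 1997) with fixed share (Herbster and Warmuth, 1998). Holdout reuse was introduced by Dwork et al. (2015), and its optimal sample complexity was found by Gribelyuk et al. (2026). Lemma 2 is a mean-square form of their Theorem 1.2, and we do not claim its rate as new. Our lower bound adapts the fingerprinting attacks of Hardt and Ullman (2014) and Steinke and Ullman (2015).

## 3 Preliminaries and Notations

We minimize $\mathcal L(w)=\mathrm E_{z\sim P}\,\ell(w;z)$ over $w\in\mathbb R^D$, and assume $\nabla\mathcal L=\mathrm E\nabla\ell$. A **record** $\omega=(z_0,z_1,\dots,z_A)$ consists of an original example $z_0\sim P$ and $A$ candidates. The candidates may be crops, rotations or relabelings of $z_0$, or mixtures of $z_0$ with members of a fixed pool, and they may include $z_0$ itself. Records are i.i.d., with no condition on the law of the candidates given $z_0$. We have $n\ge2$ holdout records and $m=NB$ training records, to be used in $N$ steps with batch size $B$. All functions are measurable, $\|\cdot\|$ is the Euclidean or spectral norm, and $\widetilde O$ hides logarithmic factors.

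**Definition 1.** The gradients are *$G$-bounded* if $\|\nabla\ell(w;z_a)-\nabla R(w)\|\le G$ for all $w$, all records and all $0\le a\le A$. Here $R$ is a known regularizer, such as zero or weight decay.

**Definition 2.** $\mathcal L$ is *$L$-smooth* if $\nabla\mathcal L$ is $L$-Lipschitz and $\mathcal L_*=\inf\mathcal L>-\infty$. It satisfies the *PL condition* with $0<\mu\le L$ if $\|\nabla\mathcal L(w)\|^2\ge2\mu(\mathcal L(w)-\mathcal L_*)$ for all $w$. We write $\kappa=L/\mu$ and $\Delta=\mathcal L(w_1)-\mathcal L_*$.

**Definition 3.** A *policy* $\pi$ maps each record to a probability vector $(\pi_a(\omega))_{a=1}^A$. Its gradient, bias and variance are
$$g_\pi(w;\omega)=\sum_{a=1}^A\pi_a(\omega)\nabla\ell(w;z_a),\qquad b_\pi(w)=\mathrm E g_\pi-\nabla\mathcal L(w),\qquad \sigma_\pi^2(w)=\mathrm E\|g_\pi-\mathrm Eg_\pi\|^2 .$$

The average of $g_\pi$ over $B$ fresh records estimates $\nabla \mathcal L(w)$ with mean-squared error
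$$V(\pi,w)=\|b_\pi(w)\|^2+\sigma_\pi^2(w)/B .$$
This quantity is convex in $\pi$.

At step $t$, an **optimizer** chooses $w_t$ and receives a gradient estimate $\hat g_t$. It may be any rule based on earlier estimates and on its own independent randomness. The rule may depend on $P$.

**Definition 4.** A *schedule with $S$ pieces* is a sequence of policies $\pi^*_1,\dots,\pi^*_N$ that changes at most $S-1$ times. The policy $\pi_t^*$ may depend on the law of the records and on the whole run up to the choice of $w_t$.

A fixed policy has $S=1$. Augmenting and then dropping the augmentation has $S=2$. The case $S=N$ includes every model-dependent rule $w\mapsto\pi_w$.

## 4 Main Results

We first recall what an oracle can guarantee. The following standard lemma is proved in Appendix A.

**Lemma 1.** *Let $\mathcal L$ be $L$-smooth, $w_{t+1}=w_t-\hat g_t/L$, and $E_t=\mathrm E\|\hat g_t-\nabla\mathcal L(w_t)\|^2$. Then*
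$$\frac1N\sum_{t=1}^N\mathrm E\|\nabla\mathcal L(w_t)\|^2\le\frac{2L\Delta}N+\frac1N\sum_{t=1}^NE_t .$$
*Under the PL condition,*
$$\mathrm E\mathcal L(w_{N+1})-\mathcal L_*\le e^{-N/\kappa}\Delta+\frac1{2L}\sum_{t=1}^N(1-1/\kappa)^{N-t}E_t .$$

**Remark.** Suppose an oracle supplies policies with bias at most $b$ and variance at most $\sigma^2$. Under PL, taking $N=\widetilde O(\kappa)$ gives the error terms $b^2/\mu$ and $\widetilde O(\kappa\sigma^2/(\mu m))$. The factor $\kappa$ cannot be removed by any method using a general bounded-variance gradient oracle (Ou and Wang, 2026, Theorem 3.1). Reducing $\sigma^2$ is therefore valuable as long as it creates little bias.

### 4.1 AugTilt: Correcting Data Bias by Exponential Tilting

AugTilt reads the holdout only through the following mechanism, which is constructed in Appendix B.

**Lemma 2.** *For all $n,T\ge1$ there is a mechanism holding $n$ i.i.d. records with the following property. Suppose functions $\phi_1,\dots,\phi_T$ with values in $[-1,1]$ are submitted in turn, each chosen from earlier answers and independent randomness. Then the answers $y_s$ satisfy*
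$$\frac1T\sum_{s=1}^T\mathrm E\big(y_s-\mathrm E_\omega\phi_s(\omega)\big)^2\le C\log^3(2nT)\Big(\frac1n+\frac T{n^2}\Big),$$
*where $C$ is an absolute constant. The mechanism evaluates the functions only on its own records and takes $O(nT)$ operations.*

---

**Algorithm 1: AugTilt**

**Input:** integers $1\le S\le N\le n$, batch size $B$, and $\varepsilon\in(0,1]$.

**Initialize:** $K=\lceil n\sqrt S/N\rceil$, $H=2G\sqrt{\log n}$, $\lambda=1/B$, $\gamma=\frac{\varepsilon}{2(1+\varepsilon)H^2}$, and $\pi_a\equiv1/A$. Start the mechanism of Lemma 2 with $T=NK$.

**For** $t=1,\dots,N$, receive $w_t$ and do the following.

1. **Tilt.** For $j=1,\dots,K$:
   - Set $\pi^{t,j}=\pi$ and draw $\xi\sim\mathcal N(0,I_D)$.
   - For $0\le a\le A$, let $h_a(\omega)$ be $\langle\xi,\nabla\ell(w_t;z_a)-\nabla R(w_t)\rangle$ clipped to $[-H,H]$. Put $h_\pi=\sum_{a\ge1}\pi_ah_a$.
   - Submit $\phi=((1-\lambda)h_\pi-h_0)/(2H)$ and receive $y$.
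   - Multiply $\pi_a(\omega)$ by $\exp\{-\gamma\,(2Hy+\lambda h_\pi(\omega))\,h_a(\omega)\}$ and normalize over $a$.
2. **Estimate.** Let $\bar\pi^t=\frac1K\sum_j\pi^{t,j}$. Return the average $\hat g_t$ of $g_{\bar\pi^t}(w_t;\omega)$ over $B$ unused training records.
3. **Share.** Replace $\pi_a$ by $(N\pi_a+1/A)/(N+1)$.

---

The coefficient $2Hy+\lambda h_\pi(\omega)$ estimates
$$(\mathrm Eh_\pi-\mathrm Eh_0)+\lambda\big(h_\pi(\omega)-\mathrm Eh_\pi\big).$$
Its first part corrects the bias, and its second part pulls each record toward the mean.

The weights need to be stored only on the $n+m$ records. Hence the algorithm uses $O((n+m)AN)$ gradient evaluations and $O((n+m)ATD)$ further operations.

Our main theorem is proved in Appendix C.

**Theorem 1.** *Let the gradients be $G$-bounded. For every optimizer, every schedule $\pi^*$ with $S$ pieces and every $1\le t_0\le N$, AugTilt satisfies*
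$$\sum_{t=t_0}^N\mathrm E\|\hat g_t-\nabla\mathcal L(w_t)\|^2\le(1+\varepsilon)\sum_{t=t_0}^N\mathrm E\,V(\pi_t^*,w_t)+N\Psi, \tag{1}$$
*where, for an absolute constant $C$,*
$$\Psi=\frac{CG^2\sqrt S}{n}\,\log n\,\Big(\log^3n+\frac{\log(An)}\varepsilon\Big).$$

**Remark.** The theorem uses neither smoothness nor any bound on the complexity of the model or the policy. If $z_0$ is a candidate, training without augmentation is one of the comparators, so harmful candidates cost little. For comparison, splitting the holdout among the $N$ steps and estimating the bias vector directly gives an error bound of order $G^2N/n$. Theorem 1 replaces $N$ by $\sqrt N$ against the unrestricted oracle, and by $1$ against a fixed policy.

### 4.2 SGD with AugTilt: Matching the Oracle's Convergence Rate

The next result is proved in Appendix D.

**Theorem 2.** *Let the gradients be $G$-bounded and $\mathcal L$ be $L$-smooth. Run AugTilt with $w_{t+1}=w_t-\hat g_t/L$. Suppose some schedule with $S$ pieces has $\mathrm EV(\pi^*_t,w_t)\le V_*$ for all $t$. Then*
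$$\frac1N\sum_{t=1}^N\mathrm E\|\nabla\mathcal L(w_t)\|^2\le\frac{2L\Delta}N+(1+\varepsilon)V_*+\Psi. \tag{2}$$
*Under the PL condition,*
$$\mathrm E\mathcal L(w_{N+1})-\mathcal L_*\le e^{-N/\kappa}\Delta+\frac{(1+\varepsilon)V_*}{2\mu}+\frac N\kappa\cdot\frac{\Psi}{2\mu}. \tag{3}$$

**Remark.** Setting $\varepsilon=\Psi=0$ gives the oracle's own bounds from Lemma 1. Unlike the analysis of Xu et al. (2020), we impose no smoothness or PL condition on any augmented or modified objective.

To read off rates, let $\varepsilon=1$ and let the comparator be unbiased with variance at most $\sigma_*^2$.

- Under PL, take $N=\lceil\kappa\log(e+n\mu\Delta/G^2)\rceil$, assume $N\le n$, and set $B=\lfloor n/N\rfloor$. This uses at most $2n$ original examples.
- To make (2) at most $\alpha^2\le L\Delta$, take $N=\lceil6L\Delta/\alpha^2\rceil$, $B=1+\lfloor6\sigma_*^2/\alpha^2\rfloor$ and $n=\widetilde O(N+G^2\sqrt S/\alpha^2)$.

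Let $\sigma_0^2$ bound the variance without augmentation. The table omits logarithms, and its last column omits a common term $L\Delta/\alpha^2$.

| Method | Excess risk under PL | Examples for gradient norm $\alpha$ |
|---|---|---|
| SGD without augmentation | $\kappa\sigma_0^2/(\mu n)$ | $L\Delta\sigma_0^2/\alpha^4$ |
| AugTilt, fixed comparator | $(\kappa\sigma_*^2+G^2)/(\mu n)$ | $L\Delta\sigma_*^2/\alpha^4+G^2/\alpha^2$ |
| AugTilt, model-dependent comparator | $(\kappa\sigma_*^2+\sqrt\kappa\,G^2)/(\mu n)$ | $L\Delta\sigma_*^2/\alpha^4+\sqrt{L\Delta}\,G^2/\alpha^3$ |

In the smooth case even the constant is matched. Fix $L,\Delta,G,A$ and $\sigma_*>0$, and let the total number $n_0$ of examples grow. Take
$$n=\lceil n_0^{0.9}\rceil,\qquad \varepsilon=1/\log n_0,\qquad S=N=\lceil\sqrt{2L\Delta n_0}/\sigma_*\rceil,\qquad B=\lfloor(n_0-n)/N\rfloor .$$
Then $\Psi=\widetilde O(n_0^{-0.65})$, and (2) equals $(1+o(1))\,2\sigma_*\sqrt{2L\Delta/n_0}$. Up to the factor $1+o(1)$, this is the optimized bound of Lemma 1 for an oracle that trains on all $n_0$ examples.

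### 4.3 Lower Bounds: The Price of an Unknown Policy

The order $G^2\sqrt S/n$ in Theorem 1 cannot be improved, even by estimators that are not weighted averages of candidates. Both results below are proved in Appendix E.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for all $1\le S\le n$ and $\delta>0$. There is a loss with $1$-bounded gradients and $A=O(n)$ candidates such that, for every estimator that knows the loss and holds $n$ records in total, some distribution and some optimizer with $N=S$ steps give*
$$\frac1S\sum_{t=1}^S\mathrm E\|\hat g_t-\nabla\mathcal L(w_t)\|^2\ge\frac{c\sqrt S}n ,$$
*while some schedule has $\mathrm EV(\pi^*_t,w_t)\le\delta$ for every $t$ and every $B$.*

For fixed policies, the price is also necessary for the excess risk itself.

**Proposition 1.** *For every learner using $n$ records, there is a problem with $G$-bounded gradients, $\kappa=1$ and $A=2$ on which a fixed policy has $V\equiv0$, but the learner's expected excess risk is at least $G^2/(24\mu n)$.*

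## 5 Examples

### 5.1 A Common Mixing Weight Is Not Enough

Let each record carry a uniform sign $s$, and suppose $\nabla\ell(w;z_0)=\nabla\mathcal L(w)+sv$ for a vector $v$. Take $z_1=z_0$. Let the gradient of $z_2$ be $\nabla\mathcal L(w)-3v$ when $s=1$ and $\nabla\mathcal L(w)+v$ when $s=-1$.

A common weight $p$ on $z_2$ gives
$$V=\big(p^2+(1-3p)^2/B\big)\|v\|^2\ge\|v\|^2/(B+9).$$
For large $B$, no schedule of common weights is noticeably better than ignoring $z_2$. In contrast, the weights $1/4$ for $s=1$ and $1/2$ for $s=-1$ give $V=0$. AugTilt therefore removes the factor $\kappa$ from the PL rate.

### 5.2 Group Augmentation without Invariance

Let a group $\mathcal H$ of order $A$ act on examples, and take the candidates to be $(hz_0)_{h\in\mathcal H}$. Define
$$\sigma_{\rm orb}^2=\sup_w\mathrm E\big\|\mathrm E[\nabla\ell(w;z)\mid\text{orbit of }z]-\nabla\mathcal L(w)\big\|^2 .$$
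If $P$ is invariant, this is the variance left after averaging over the group (Chen et al., 2020). Otherwise that average is generally biased.

**Corollary 1.** *For every $P$, Theorem 2 holds with $S=1$ and $V_*=\sigma_{\rm orb}^2/B$. Under PL, with the parameters above, the excess risk is $\widetilde O\big((\kappa\sigma^2_{\rm orb}+G^2)/(\mu n)\big)$.*

No term measures the distance of $P$ from invariance. The proof is in Appendix D.

### 5.3 Label Mixing

AugTilt never reads the entry $z_0$ of a training record. In the label-mixing model of Xu et al. (2020), fresh augmented inputs have the original marginal, and the loss is linear in the label vector $y$. Let the candidates be the input $x$ paired with each class. The policy $\pi_a=\mathrm E[y_a\mid x]$ is unbiased, and the augmented inputs allow $B=n$. When $N\le n$, (3) gives excess risk $\widetilde O(G^2/(\mu n))$ for every label bias.

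## 6 Conclusions and Future Work

Measured by gradient error, the best schedule of example-dependent augmentation policies can be matched at a price of order $G^2\sqrt S/n$, up to logarithms, and at no smaller price.

Several questions remain. Theorem 3 uses an adversarial optimizer, so it does not show that the term $\sqrt\kappa\,G^2/(\mu n)$ is necessary for the excess risk. Our benchmark treats bias as a cost and does not capture its possible regularizing effect. Finally, AugTilt runs in polynomial time but is much more expensive than SGD, and we have not tested it empirically.

## References

- Z. Borsos, A. Krause, K. Levy. Online variance reduction for stochastic optimization. COLT, 2018.
- S. Chen, E. Dobriban, J. Lee. A group-theoretic framework for data augmentation. JMLR, 2020.
- E. Cubuk, B. Zoph, D. Mané, V. Vasudevan, Q. Le. AutoAugment: Learning augmentation strategies from data. CVPR, 2019.
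- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC, 2015.
- E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. Woodruff, H. Yu, S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.
- M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.
- M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. FOCS, 2014.
- Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. ICML, 2018.
- M. Herbster, M. Warmuth. Tracking the best expert. Machine Learning, 1998.
- D. Ho et al. Population based augmentation: Efficient learning of augmentation policy schedules. ICML, 2019.
- C. Jung, K. Ligett, S. Neel, A. Roth, S. Sharifi-Malvajerdi, M. Shenfeld. A new analysis of differential privacy's generalization guarantees. ITCS, 2020.
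- J. Kivinen, M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. Information and Computation, 1997.
- H. Namkoong, A. Sinha, S. Yadlowsky, J. Duchi. Adaptive sampling probabilities for non-smooth optimization. ICML, 2017.
- W. Ou, X. Wang. Tight heavy-tailed complexity bounds for optimizing Polyak–Łojasiewicz objectives. arXiv:2609.03990, 2026.
- M. Ren, W. Zeng, B. Yang, R. Urtasun. Learning to reweight examples for robust deep learning. ICML, 2018.
- M.-E. Sfyraki, J.-K. Wang. Training with ML-labeled data via stochastic first- and zeroth-order optimization. arXiv:2610.26790, 2026.
- T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT, 2015.
- M. Tang et al. Adaptive data augmentation with multi-armed bandit. arXiv:2602.19385, 2026.
- R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.
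- Y. Xu, A. Noy, M. Lin, Q. Qian, H. Li, R. Jin. WeMix: How to better utilize data augmentation. arXiv:2010.01267, 2020.
- Y. Zheng et al. Deep AutoAugment. ICLR, 2022.
- F. Zhou et al. MetaAugment: Sample-aware data augmentation policy learning. AAAI, 2021.

## Appendix A. Proof of Lemma 1

Smoothness gives
$$\mathcal L(w_{t+1})-\mathcal L(w_t)\le-\frac{\langle\nabla\mathcal L(w_t),\hat g_t\rangle}L+\frac{\|\hat g_t\|^2}{2L}=\frac{\|\hat g_t-\nabla\mathcal L(w_t)\|^2-\|\nabla\mathcal L(w_t)\|^2}{2L}.$$
Taking expectations and summing proves the first claim. Under PL, the gaps $\Delta_t=\mathrm E\mathcal L(w_t)-\mathcal L_*$ satisfy $\Delta_{t+1}\le(1-1/\kappa)\Delta_t+E_t/(2L)$. Iterating proves the second. ∎

## Appendix B. The Holdout Mechanism and Proof of Lemma 2

We use a hierarchy of reweighted sample blocks, as in Gribelyuk et al. (2026), and the posterior viewpoint of Jung et al. (2020). Since only the average error matters, random forwarding can replace threshold tests. We give the proof because we need a mean-square bound on arbitrary domains.

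Let $\mathcal D$ be the law of a record, and write $Qf=\int f\,dQ$.

**The mechanism.** Let $J=\lceil\log_2T\rceil$ and $k=\lfloor n/(J+1)\rfloor$. If $k=0$, answering zero meets the bound, so assume $k\ge1$. Pad the sequence with zero queries to length $2^J$.

There are levels $0,\dots,J$, each with its own block of $k$ records. Level $i$ receives $2^i$ queries, and the user talks to level $J$. Level $0$ returns the empirical mean of its single query.

Level $i\ge1$ has a block $X$ and a weight function $u$, initially $u\equiv1$. Let $u_s$ be the weight function when query $s$ arrives. The answer is
$$y_s=\frac1k\sum_{\omega\in X}u_s(\omega)\phi_s(\omega)+\zeta_s,\qquad\zeta_s\sim\mathcal N(0,\tau^2),\qquad\tau^2=\frac1k+\frac{192\cdot2^i\log(2k)}{k^2},$$
with independent noises. After each consecutive pair of queries, the level picks one of the two, say $s$, uniformly at random. It forwards $\phi_s$ to level $i-1$ and receives $y'_s$. It then replaces $u$ by $u-(y_s-y_s')\phi_s$, clipped pointwise to $[0,2]$.

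Let $e_i$ be the supremum, over all users, of the root-mean-square error of level $i$ on its $2^i$ queries. Clearly $e_0\le k^{-1/2}$. We show that
$$e_i\le e_{i-1}+10k^{-1/2}+2\tau. \tag{4}$$

**Step 1: the posterior of a record.** Let $W$ collect the user's randomness, the forwarding coins of level $i$, and all records and randomness of lower levels. It is independent of $(X,\zeta)$. Given $W$, the functions $u_s$ and $\phi_s$ are determined by $y_1,\dots,y_{s-1}$.

Fix $W$, and let $p(y\mid X)$ be the density of the answer sequence. Changing one record of $X$ moves each Gaussian mean by at most $4/k$. Put $\vartheta=16\cdot2^i/(k^2\tau^2)$. Integrating the answers from last to first gives, for blocks $X,X'$ differing in one record and $q\ge1$,
$$\int p(y\mid X')^q\,p(y\mid X)^{1-q}\,dy\le e^{q(q-1)\vartheta/2}. \tag{5}$$

Let $p(y\mid\omega)$ be the density given that the first record is $\omega$, and let $p(y)$ be the marginal density. By symmetry, every record of $X$ has the same conditional law $Q$ given $(W,y)$, and
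$$\varrho(\omega):=\frac{d\mathcal D}{dQ}(\omega)=\frac{p(y)}{p(y\mid\omega)} .$$
The map $(a,b)\mapsto a^qb^{1-q}$ is jointly convex. So (5) and Jensen's inequality give
$$\mathrm E\,Q\varrho^q=\mathrm E_W\iint p(y)^qp(y\mid\omega)^{1-q}\,dy\,\mathcal D(d\omega)\le e^{q(q-1)\vartheta/2}.$$

The choice of $\tau$ ensures $\vartheta\le1/(12\log(2k))$ and $\vartheta\le16\cdot2^i/k$. Put $u^*=\min(\varrho,2)$ and $\beta=Q(\varrho-2)_+\le1$. Since $Q\varrho=1$, the case $q=2$ gives
$$\mathrm E\,Q(u^*-1)^2\le e^\vartheta-1\le32\cdot2^i/k. \tag{6}$$
Next take $q=1+1/(2\vartheta)\ge2$. Using $(\varrho-2)_+\le2^{1-q}\varrho^q$ and $q\le2(q-1)$, we get
$$\mathrm E\beta^2\le\mathrm E\beta\le\exp\Big(-\frac{\log2-1/2}{2\vartheta}\Big)\le e^{-1/(12\vartheta)}\le\frac1k. \tag{7}$$

**Step 2: decomposing the error.** Define
$$\nu_s=y_s-Q(u_s\phi_s),\qquad x_s=Q\big((u_s-u^*)\phi_s\big),\qquad\beta_s=Q\big((\varrho-2)_+\phi_s\big).$$
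Then $\nu_s=\mathrm E[\zeta_s\mid W,y]$ and $|\beta_s|\le\beta$. Since $\mathcal D\phi_s=Q(u^*\phi_s)+\beta_s$,
$$y_s-\mathcal D\phi_s=x_s+\nu_s-\beta_s. \tag{8}$$

Let $F$ be the set of forwarded indices, and define the seminorm $[Z]^2=2^{1-i}\,\mathrm E\sum_{s\in F}Z_s^2$ on random sequences. We have four facts.

- $[\nu]\le\tau$, by Jensen's inequality, because $F$ is determined by $W$.
- $[(\beta_s)]\le k^{-1/2}$, by (7).
- $[y'-\mathcal D\phi]\le e_{i-1}$, because the user and level $i$ together form a user of level $i-1$.
- $[y-\mathcal D\phi]$ is the root-mean-square error over all $2^i$ queries, because each coin is independent of both errors in its pair.

**Step 3: progress of the weights.** Put $d_s=y_s-y'_s$. Clipping does not increase the distance to $u^*\in[0,2]$, and $Q\phi_s^2\le1$. Hence, on every outcome, an update increases $Q(u-u^*)^2$ by at most
$$-2d_sx_s+d_s^2=(d_s-x_s)^2-x_s^2 .$$
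Summing over $F$ and using (6) gives $[x]^2\le64/k+[d-x]^2$. By (8), $d_s-x_s=(\mathcal D\phi_s-y_s')+\nu_s-\beta_s$. Therefore $[x]\le e_{i-1}+9k^{-1/2}+\tau$, and (8) yields (4).

Summing (4) over the levels,
$$e_J\le\frac{12(J+1)}{\sqrt k}+\frac{96\sqrt{2^J\log(2k)}}k .$$
The lemma follows from $k\ge n/(2(J+1))$ and $2^J\le2T$. ∎

## Appendix C. Proof of Theorem 1

In this appendix, $\mathrm E_\omega$ averages over a fresh record with everything else fixed. For real functions of a record, define
$$\langle f,f'\rangle_\lambda=\mathrm E_\omega f\;\mathrm E_\omega f'+\lambda\,\mathrm{Cov}_\omega(f,f'),\qquad\|f\|_\lambda^2=\langle f,f\rangle_\lambda .$$
Since $0<\lambda\le1$, we have $(\mathrm E_\omega f)^2\le\|f\|_\lambda^2\le\mathrm E_\omega f^2$. In a given round, write $f_\pi=h_\pi-\mathrm E_\omega h_0$ for any policy $\pi$.

**Step 1: a projection measures $V$.** We claim that if $\pi$ is determined before $\xi$ is drawn, then
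$$\big|\mathrm E_\xi\|f_\pi\|_\lambda^2-V(\pi,w_t)\big|\le12G^2/n. \tag{9}$$

Without clipping, $f_\pi$ would be $f^\circ=\langle\xi,g_\pi-\nabla\mathcal L(w_t)\rangle$, and $\mathrm E_\xi\|f^\circ\|^2_\lambda=V(\pi,w_t)\le4G^2$.

For a standard normal $Z$ with density $\varphi$ and any $\rho\ge0$,
$$\mathrm E(|Z|-\rho)_+^2=2\int_0^\infty x^2\varphi(x+\rho)\,dx\le e^{-\rho^2/2}.$$
With $\rho=2\sqrt{\log n}$, clipping therefore changes each $h_a(\omega)$ by at most $G/n$ in $L^2(\xi)$. Hence $(\mathrm E_\xi\|f_\pi-f^\circ\|_\lambda^2)^{1/2}\le2G/n$. By the triangle inequality, the left side of (9) is at most $(2G/n)(4G+2G/n)\le12G^2/n$.

**Step 2: one tilt.** Define the potential
$$\Phi(\pi^*,\pi)=\mathrm E_\omega\mathrm{KL}\big(\pi^*(\omega)\,\|\,\pi(\omega)\big)\ge0 .$$
Consider a round that changes $\pi$ to $\pi^+$. Write $f=f_\pi$ and $f^*=f_{\pi^*}$, and let $e=2H(y-\mathrm E_\omega\phi)$ be the scaled holdout error. The coefficient in the update is
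$$2Hy+\lambda h_\pi=r+e,\qquad r=\mathrm E_\omega f+\lambda(f-\mathrm E_\omega f).$$
The function $r$ satisfies $\mathrm E_\omega r^2\le\|f\|_\lambda^2$ and $\mathrm E_\omega[rf']=\langle f,f'\rangle_\lambda$ for every $f'$.

Fix $\omega$ and put $s=\gamma(r(\omega)+e)$. Since $|h_a|\le H$, Hoeffding's lemma gives
$$\mathrm{KL}(\pi^*\|\pi^+)-\mathrm{KL}(\pi^*\|\pi)=sh_{\pi^*}+\log\sum_a\pi_a\exp(-sh_a)\le-s(f-f^*)+\frac{s^2H^2}2 .$$
We now average over $\omega$. The linear term obeys
$$\begin{aligned}2\,\mathrm E_\omega[(r+e)(f-f^*)]&=\|f\|_\lambda^2-\|f^*\|_\lambda^2+\|f-f^*\|_\lambda^2+2e\,\mathrm E_\omega(f-f^*)\\&\ge\|f\|_\lambda^2-\|f^*\|_\lambda^2-e^2 ,\end{aligned}$$
because $|\mathrm E_\omega(f-f^*)|\le\|f-f^*\|_\lambda$. The quadratic term obeys $\mathrm E_\omega(r+e)^2\le2\|f\|_\lambda^2+2e^2$.

With $\theta=2\gamma H^2=\varepsilon/(1+\varepsilon)$, these bounds give
$$\frac2\gamma\big(\Phi(\pi^*,\pi^+)-\Phi(\pi^*,\pi)\big)\le-(1-\theta)\|f\|_\lambda^2+\|f^*\|_\lambda^2+(1+\theta)e^2 .$$
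Multiply by $1+\varepsilon$, and put $\Lambda=2(1+\varepsilon)/\gamma\le16H^2/\varepsilon$. On every outcome,
$$\|f\|_\lambda^2\le(1+\varepsilon)\|f^*\|_\lambda^2+3e^2+\Lambda\big(\Phi(\pi^*,\pi)-\Phi(\pi^*,\pi^+)\big). \tag{10}$$

**Step 3: tracking the schedule.** Let $\pi^{t,K+1}$ be the policy after the last tilt of step $t$. Initialization and sharing ensure $\pi^{t,1}_a\ge1/(A(N+1))$. Thus $\Phi(\pi^*,\pi^{t,1})\le\log(A(N+1))$ for every $\pi^*$.

Sharing also ensures $\pi_a^{t+1,1}\ge\frac N{N+1}\pi_a^{t,K+1}$, so it raises the potential by at most $1/N$. Telescoping within each of the at most $S$ pieces gives, on every outcome,
$$\sum_{t=t_0}^N\big(\Phi(\pi_t^*,\pi^{t,1})-\Phi(\pi_t^*,\pi^{t,K+1})\big)\le S\log(A(N+1))+1. \tag{11}$$

**Step 4: summation.** The training records of step $t$ are independent of $w_t$ and of the function $\bar\pi^t$. By convexity of $V$,
$$\mathrm E\|\hat g_t-\nabla\mathcal L(w_t)\|^2=\mathrm EV(\bar\pi^t,w_t)\le\frac1K\sum_{j=1}^K\mathrm EV(\pi^{t,j},w_t).$$
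Both $\pi^{t,j}$ and $\pi^*_t$ are determined before the Gaussian vector of round $(t,j)$ is drawn, so (9) applies to both. Combining (9), (10) and (11), the left side of (1) is at most
$$(1+\varepsilon)\sum_{t=t_0}^N\mathrm EV(\pi_t^*,w_t)+\frac{36NG^2}n+\frac3K\sum_{t,j}\mathrm Ee_{t,j}^2+\frac{16H^2}{\varepsilon K}\big(S\log(A(N+1))+1\big).$$

The queries depend on the holdout only through earlier answers. The Gaussian vectors, the training records and the optimizer's randomness are independent of it. Lemma 2 therefore gives
$$\frac1K\sum_{t,j}\mathrm Ee_{t,j}^2\le4CNH^2\log^3(2nT)\Big(\frac1n+\frac T{n^2}\Big).$$
Finally, $1/K\le N/(n\sqrt S)$, $T\le2n\sqrt S$, $S\le N\le n$ and $H^2=4G^2\log n$. Substituting these bounds proves (1). ∎

## Appendix D. Proofs of Theorem 2 and Corollary 1

**Theorem 2.** Inequality (2) follows from Lemma 1 and from (1) with $t_0=1$.

For (3), put $X_t=E_t-(1+\varepsilon)V_*$. By (1), every suffix sum of $(X_t)$ is at most $N\Psi$. The weights $c_t=(1-1/\kappa)^{N-t}$ are nondecreasing and $c_N=1$. With $c_0:=0$,
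$$\sum_{t=1}^Nc_tX_t=\sum_{t=1}^N(c_t-c_{t-1})\sum_{s=t}^NX_s\le N\Psi .$$
Since $\sum_tc_t\le\kappa$, Lemma 1 gives (3). ∎

**Corollary 1.** Let $\bar P$ be the average of the images of $P$ under $\mathcal H$, and let $p=dP/d\bar P$. The measure $\bar P$ is invariant and agrees with $P$ on invariant functions. For bounded $F$ and bounded invariant $\chi$,
$$\mathrm E_P[\chi F]=\mathrm E_{\bar P}[\chi pF]=\mathrm E_P\Big[\chi(z)\,\frac1A\sum_{h\in\mathcal H}p(hz)F(hz)\Big].$$
Thus $A^{-1}\sum_hp(hz)F(hz)$ is the conditional expectation of $F$ given the orbit.

Taking $F=1$ shows that $\pi^*_h=p(hz_0)/A$ is almost surely a probability vector. Taking $F=\nabla\ell(w;\cdot)$ shows that this fixed policy is unbiased with variance at most $\sigma_{\rm orb}^2$. ∎

## Appendix E. Proofs of the Lower Bounds

### E.1 Proof of Theorem 3

The optimizer traces the examples that the estimator relies on and then silences them. The population gradients are kept small enough to lie near the convex hull of only $O(n)$ candidates.

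**The problem.** Let $\theta^2=c_0\sqrt S/n$, where $c_0\le1/4$ is a small absolute constant. Put $d=\lfloor\theta^{-2}\rfloor$, so that $1/2\le d\theta^2\le1$. Choose $M$ so large that $1/M\le\delta$ and $(n+\theta^{-2})/M\le0.002$.

An original example is a pair $(i,U)$, with $i\in[M]$ and a key $U\in\{\pm1\}^{S\times d}$. For each $c=(t,C)$ with $t\in[S]$ and $C\in\{0,\pm1\}^{M\times d}$, fix a point $w^c\in\mathbb R^d$. Choose these points at mutual distances greater than $2$. Define
$$\ell(w;(i,U))=\sum_{c=(t,C)}(1-\|w-w^c\|^2)_+^2\,\Big\langle\frac{C_i\odot U_t}{\sqrt d},\,w-w^c\Big\rangle ,$$
where $C_i$ and $U_t$ are rows and $\odot$ is the entrywise product.

The gradient at $w^c$ is $C_i\odot U_t/\sqrt d$. At distance $r\le1$ from $w^c$, this vector is multiplied by a symmetric matrix with eigenvalues $(1-r^2)^2$ and $(1-r^2)(1-5r^2)$. So all gradients have norm at most $1$.

Every record has the same $A=2d=O(n)$ candidates, whose losses are the signed coordinates of $w$. The convex hull of their gradients is the unit $\ell_1$ ball.

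Draw independent uniform keys $U^1,\dots,U^M$, and let $P$ be uniform on the pairs $(i,U^i)$. We bound the error on average over the keys, and fix them at the end.

**The optimizer.** Every index $i$ starts active, with score zero. At step $t$, the optimizer draws $q_1,\dots,q_d$ independently from the density
$$p(q)=\theta^{-1}\cos^2(\pi q/(2\theta))\quad\text{on }[-\theta,\theta].$$
Given $q$, it draws independent signs $x_{ij}$ with mean $q_j$. It sets $C_i=x_i\odot U^i_t$ for active $i$ and $C_i=0$ otherwise, and chooses $w_t=w^{(t,C)}$.

Let $a_j$ be $\sqrt d\,\hat g_{t,j}$ clipped to $[-\theta,\theta]$. The optimizer adds
$$Y_{it}=\sum_{j=1}^d\frac{(a_j-q_j)(x_{ij}-q_j)}{1-q_j^2}$$
to the score of each active $i$. For inactive $i$, put $Y_{it}=0$. An index becomes permanently inactive once its score exceeds $40\sqrt S$.

**A good schedule exists.** Let $f_t$ be the inactive fraction at the start of step $t$. Then
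$$\sqrt d\,\nabla\mathcal L(w_t)=\bar q:=\frac1M\sum_{i\text{ active}}x_i .$$
The vector $(1-f_t)q/\sqrt d$ has $\ell_1$ norm at most $\theta\sqrt d\le1$. It is therefore the gradient of a constant policy, which has zero variance. The expected squared bias of this policy is at most $1/M\le\delta$, for every choice of keys.

**What the estimator sees.** Let $I$ be the set of sampled indices, so $|I|\le n$. For active $i\notin I$, the unseen key row $U^i_t$ makes $C_i$ uniform and independent of $(q,x)$.

Condition on the sample, the estimator's randomness, the earlier steps and these rows $C_i$. Then $(q,x)$ still has its original law, and $a$ is a function of the rows $x_i$ with $i\in I$ active.

It follows that the score of an index $i\notin I$ is a martingale with final second moment at most $Sd\cdot4\theta^2/(1-\theta^2)\le6S$. By Chebyshev's inequality, $\mathrm Ef_t\le n/M+6/1600$. Hence
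$$\mathrm E(\bar q_j-q_j)^2\le\theta^2\,\mathrm Ef_t+1/M\le\big(\theta/(4\pi)\big)^2. \tag{12}$$

**Accuracy forces large scores.** Under the same conditioning, also fix the columns other than $j$, and let $\psi(q_j)=\mathrm E[a_j\mid q_j]$. Differentiating the product law of the signs gives
$$\psi'(q_j)=\mathrm E\Big[(a_j-q_j)\sum_{i\in I\text{ active}}\frac{x_{ij}-q_j}{1-q_j^2}\ \Big|\ q_j\Big].$$
The density $p$ vanishes at $\pm\theta$ and has Fisher information $\pi^2/\theta^2$. Integration by parts and Cauchy–Schwarz give
$$\mathrm E\psi'(q_j)=1-\mathrm E\Big[(a_j-q_j)\frac{p'(q_j)}{p(q_j)}\Big]\ge1-\frac\pi\theta\big(\mathrm E(a_j-q_j)^2\big)^{1/2}.$$
Let $\rho^2$ be the average of the unconditional $\mathrm E(a_j-q_j)^2$ over all $Sd$ pairs $(t,j)$. By concavity of the square root,
$$\mathrm E\sum_{i\in I}\sum_tY_{it}\ge Sd\,(1-\pi\rho/\theta). \tag{13}$$

**The scores cannot be large.** Each final score is at most $40\sqrt S+\max_t|Y_{it}|$.

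Let $X_t=(x_{ij}-q_j)_{i\in I,\,j\le d}$. Given $I$ and $q$, its entries are independent, centered and bounded by $2$. Such a matrix satisfies $\mathrm E\|X_t\|^2\le C_0(n+d)$ for an absolute constant $C_0$ (Vershynin, 2018, Theorem 4.4.5).

The vector with entries $(a_j-q_j)/(1-q_j^2)$ has squared norm at most $8$. So $\sum_{i\in I}Y_{it}^2\le8\|X_t\|^2$. By Cauchy–Schwarz,
$$\frac1{Sd}\,\mathrm E\sum_{i\in I}\sum_tY_{it}\le\frac{40n\sqrt S+\sqrt{8C_0nS(n+d)}}{Sd}\le80c_0+\sqrt{32C_0(c_0^2+c_0)} .$$
For small $c_0$ the right side is at most $1/2$, and (13) forces $\rho\ge\theta/(2\pi)$.

Clipping can only move $\sqrt d\,\hat g_{t,j}$ closer to $q_j$. The triangle inequality and (12) therefore give
$$\frac1S\sum_t\mathrm E\|\hat g_t-\nabla\mathcal L(w_t)\|^2\ge\Big(\frac\theta{2\pi}-\frac\theta{4\pi}\Big)^2=\frac{c_0\sqrt S}{16\pi^2n}.$$
Some fixed choice of keys attains at least this average. ∎

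### E.2 Proof of Proposition 1

Let $z\in\{\pm1\}$, $\ell(w;z)=\mu w^2/2-Gzw$ and $R(w)=\mu w^2/2$. The candidates are $+1$ and $-1$. Weighting them by their probabilities under $P$ gives $V\equiv0$.

Consider the two laws with $\mathrm Ez=\pm\theta$, where $\theta^2=1/(6n)$. Their excess risks are $\frac\mu2(w\mp G\theta/\mu)^2$, which sum to at least $G^2\theta^2/\mu$ at every $w$.

The KL divergence between the two sample laws is $n\theta\log\frac{1+\theta}{1-\theta}\le3n\theta^2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two expected excess risks thus sum to at least $G^2\theta^2/(2\mu)$, so one of them is at least $G^2/(24\mu n)$. ∎
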